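\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bz}{\mathbf z}
\newcommand{\bx}{\mathbf x}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\title{On the frequentist coverage of the Wasserstein prior\\ in non-regular models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study credible intervals based on the Wasserstein prior in univariate models where the observation is a smooth increasing function of a noise variable with known density. We assume bounded derivatives of the associated velocity field, a continuous non-singular Wasserstein information matrix, identifiability, and a proper posterior. We prove that, if the noise density has bounded variation, then the posterior quantiles of any smooth scalar parameter with non-vanishing gradient are asymptotically exact confidence limits. This holds outside an explicit null set of parameter values, which is empty when the noise density is continuous. Jumps and cusps are otherwise arbitrary, and no limit distribution is needed. Bounded variation is sharp: under any $\Phi$-variation condition with $\Phi(x)=o(x)$, there is a model in which the coverage of every equal-tailed interval tends to zero along a subsequence, at almost every parameter value.
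\end{abstract}

\section{Introduction}

A prior obtained from a formal rule is commonly judged by the frequentist coverage of its credible intervals. Li and Rubio (2022) introduced such a rule by replacing the Fisher information in the Jeffreys prior with the Wasserstein information matrix (WIM) of Li and Zhao (2023). They stressed that the resulting prior remains available in non-regular models, reported good coverage in simulations, and called for a theory of its inferential properties. In regular models, coverage follows from the Bernstein--von Mises theorem (van der Vaart, 1998, Chapter 10). The question of real interest is therefore what happens when the WIM exists and the Fisher information does not.

There are two established routes to exact limiting coverage in non-regular models. The first requires the model and the parameter of interest to be equivariant under a group (Pitman, 1939; Hora and Buehler, 1966). The second specifies the singularities of the density, finds the rate of convergence, and derives a limit for the likelihood ratio process. Ibragimov and Has'minskii (1981) obtained such limits for finitely many jumps or singularities of power type; see also Ghosal et al.\ (1995) and Hirano and Porter (2003). The closest result to ours is that of Chernozhukov and Hong (2004), who proved the validity of posterior quantiles for conditional densities with one jump that are smooth on either side of it. Recent work, such as Shimizu and Otsu (2024), also relies on an explicit limit experiment. The theory of Kleijn (2021) avoids limit experiments, but it concerns enlarged credible sets whose coverage tends to one.

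We show that neither a group nor a limit is needed. The WIM is the second moment of the velocity at which the quantiles move with the parameter. We prove that, when this velocity is smooth and the conditions of Section 2 hold, bounded variation of the noise density gives asymptotically exact coverage at almost every parameter value. Covariates and nuisance parameters are allowed. The density may have a dense set of jumps, cusps of different or undefined orders, or a Cantor-type part. We then show that coverage can collapse as soon as bounded variation is relaxed. The main tool is a finite-sample inequality (Lemma \ref{lem:res}) which says that, at a \emph{fixed} true parameter, the residuals computed at a posterior draw behave like genuine noise.

\section{The model and the Wasserstein information matrix}

Let $\Theta\subset\R^d$ be open. We observe $(V_i,X_i)$, $i=1,\dots,n$, where
\begin{equation}\label{eq:model}
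X_i=G(\theta,V_i,Z_i).
\end{equation}
The noise variables $Z_i$ are i.i.d.\ with known density $g$. The covariate vectors $V_i$, which may be absent, are i.i.d., independent of the noise, and have a law free of $\theta$. The function $G$ is measurable and is infinitely differentiable in $(\theta,z)$, with $\partial_zG>0$. We suppose that $z\mapsto G(\theta,v,z)$ maps $\R$ onto an interval that does not depend on $\theta$. Since $g$ may vanish, the support of $X_i$ may depend on $\theta$.

Let $F$ and $f$ be the conditional cdf and pdf of $X$. At $x=G(\theta,v,z)$ we have $-\nabla_\theta F/f=\nabla_\theta G(\theta,v,z)$, provided that $g$ is continuous and positive at $z$. This ratio is smooth, however irregular its numerator and denominator are. The WIM, averaged over the covariates, and the Wasserstein prior are
\[
W(\theta)=\E\left[\nabla_\theta G(\theta,V,Z)\,\nabla_\theta G(\theta,V,Z)^\top\right],\qquad \pi_W(\theta)\propto\sqrt{\det W(\theta)}.
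\]
Write $u=\nabla_\theta G/\partial_zG$ for the velocity on the scale of the noise. We use the following conditions.
\begin{itemize}
\item[C1.] The function $u$ and its derivatives in $(\theta,z)$ up to order four are bounded in $(v,z)$, locally uniformly in $\theta$.
\item[C2.] The density $g$ has bounded variation on $\R$.
\item[C3.] The matrix $W(\theta)$ is finite, continuous and positive definite.
\item[C4.] For each $\theta$ and $\varepsilon>0$, the joint cdfs of $(V,X)$ at parameters $\eta$ with $|\eta-\theta|\ge\varepsilon$ are bounded away from the cdf at $\theta$ in the uniform norm. For some sample size $n_0$, the posterior is almost surely proper under every $\theta$.
\end{itemize}
Condition C2 is the only regularity required of $g$. Under C2 we take $g$ to be right-continuous, and we denote its countable set of jumps by $J$.

\section{Coverage of the Wasserstein posterior}

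Let $\Pi$ be the posterior under $\pi_W$, and let $\eta$ denote its argument. The parameter of interest is $\psi(\theta)$, where $\psi:\Theta\to\R$ is twice continuously differentiable and $\nabla\psi$ never vanishes. Let $q_{n,\alpha}$ be the posterior $\alpha$-quantile of $\psi(\eta)$. All proofs are in the Appendix.

\subsection{One parameter case}

\begin{theorem}\label{th:one}
Let $d=1$ and $\psi(\theta)=\theta$, and assume C1--C4. Suppose that $g$ is continuous or that $\partial_\theta G$ never vanishes. Then $P_\theta(\theta\le q_{n,\alpha})\to\alpha$, uniformly over $\alpha\in(0,1)$ and over $\theta$ in compact subsets of $\Theta$.
\end{theorem}

The role of bounded variation can be explained informally. The posterior lives within $n^{-1/2}$ of the true value. On that scale, model \eqref{eq:model} differs from a group model by displacements of the observations of order $1/n$. Under C2, each such displacement costs at most $O(1/n)$ in total variation, which is just at the limit of what $n$ observations can detect. It turns out that only displacements of the jumps are detectable.

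\subsection{Multi-parameter case}

Write $\partial_h$ for the derivative in $\theta$ in the direction $h$. The directions that leave all jumps in place to first order form the subspace
\[
K(\theta)=\{h\in\R^d:\ \partial_hG(\theta,V,z)=0\text{ a.s., for all }z\in J\}.
\]

\begin{definition}
A point $\theta$ is \emph{ordinary} for $\psi$ if, for all $h,k\in K(\theta)$, there is $b\in\R^d$ such that
\[
\partial_h\partial_kG(\theta,V,z)=\partial_bG(\theta,V,z)\quad\text{a.s., for all }z\in J,
\]
and, in the case $\nabla\psi(\theta)\perp K(\theta)$, also $\partial_h\partial_k\psi(\theta)=\partial_b\psi(\theta)$.
\end{definition}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Assume C1--C4. Then,
\begin{itemize}
\item[(i)] For every $A_n\to\infty$, $\E_\theta\Pi(\sqrt n|\eta-\theta|>A_n)\to0$ uniformly on compact subsets of $\Theta$.
\item[(ii)] For every compact set $D$ of ordinary points,
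\[
\sup_{\theta\in D}\ \sup_{0<\alpha<1}\left|P_\theta\{\psi(\theta)\le q_{n,\alpha}\}-\alpha\right|\longrightarrow0.
\]
\item[(iii)] The points that are not ordinary form a nowhere dense set of Lebesgue measure zero. This set is empty if $g$ is continuous.
\end{itemize}
The same holds for any other continuous positive prior density for which C4 is satisfied.
\end{theorem}

The proof shows that the posterior rank of the true value is asymptotically a pivot on a neighbourhood much larger than the spread of the posterior. Averaging over that neighbourhood then identifies its law. This last step is a form of the shrinkage argument of Bickel and Ghosh (1990). The use of the velocity $-\nabla_\theta F/f$ to compare a regular model with a location model is due to Fraser; see Fraser et al.\ (2010). When the true parameter is drawn from the prior, residuals at a posterior draw have exactly the law of the noise (Johnson, 2007). Lemma \ref{lem:res} is a frequentist substitute for that identity.

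\subsection{Bounded variation is sharp}

The $\Phi$-variation of $g$ is the supremum of $\sum_j\Phi(|g(z_{j+1})-g(z_j)|)$ over finite increasing sequences. Condition C2 corresponds to $\Phi(x)=x$. Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and consider
\begin{equation}\label{eq:G}
G(\theta,z)=z+\chi(z)\,\theta+\{1-\chi(z)\}\,\theta^2 .
\end{equation}

\begin{theorem}\label{th:sharp}
Let $\Phi:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\Phi(x)=o(x)$ as $x\downarrow0$. There is a bounded continuous density $g$, with finite variance and finite $\Phi$-variation, for which model \eqref{eq:G} on $\Theta=(0,1)$ satisfies C1, C3 and C4 and has the following property. For $\psi(\theta)=\theta$, almost every $\theta$, and all $0<\alpha<\beta<1$,
\[
\liminf_{n\to\infty}P_\theta(q_{n,\alpha}\le\theta\le q_{n,\beta})=0 .
\]
\end{theorem}

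The choice $\Phi(x)=x/\log(e+1/x)$ gives a single density that has finite $p$-variation for every $p>1$. The model satisfies every hypothesis of Theorem \ref{th:one} except C2.

\section{Examples}

\subsection*{Non-linear regression for location, scale and shape}

Consider the sinh-arcsinh construction of Jones and Pewsey (2009) with a general error $e$,
\begin{equation}\label{eq:sas}
X=\mu+\sigma\sinh(a+b\arsinh e).
\end{equation}
Here $\mu$, $\log\sigma$, $a$ and $\log b$ are smooth functions of $(\theta,v)$, and the covariates range over a compact set. The choice $a=0$, $b=1$ gives heteroscedastic non-linear regression and curved location-scale families.

\begin{theorem}\label{th:sas}
Suppose that $e$ has finite mean and a density $f_0$ with $\int(1+x^2)\,|df_0|(x)<\infty$. This includes every bounded unimodal density with finite mean. Then \eqref{eq:sas} can be written in the form \eqref{eq:model} so that C1 and C2 hold. Hence Theorem \ref{th:main} applies whenever C3 and C4 hold.
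\end{theorem}

Uniform and exponential errors are covered, as are densities proportional to $\exp(-|x|^s)$ for every known $s>0$. So are bounded monotone densities on $[0,1]$ that jump at every rational point or follow the Cantor function.

\subsection*{A point that is not ordinary}

The exceptional set in Theorem \ref{th:main} cannot be removed. Here and in the Appendix, $\kappa$ is a density that is positive exactly on $(-1,1)$ and has a smooth square root.

\begin{theorem}\label{th:exc}
Consider model \eqref{eq:G} on a small interval around $0$, with $g=\frac12\kappa(\cdot-10)+\frac12 1_{[-3,-2)}$ and $\psi(\theta)=\theta$. Then C1--C4 hold, but $P_0(0\le q_{n,\alpha})\not\to\alpha$ for some $\alpha$.
\end{theorem}

\section{Discussion}

Li and Rubio (2022) asked about asymptotic normality of the Wasserstein posterior. Normality fails in our class, already for the uniform distribution on $(0,\theta)$. Theorem \ref{th:main} shows that its main inferential consequence nevertheless holds under C1--C4 at almost every parameter value, and Theorem \ref{th:sharp} shows where this stops. Like the Bernstein--von Mises theorem, this first-order result does not favour one continuous positive prior over another. The merit of the Wasserstein rule is that it supplies an invariant prior throughout a class in which the Jeffreys rule is often undefined.

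Condition C1 is a real restriction. It excludes parameters that change the order of a singularity, such as the shape of a three-parameter Weibull distribution, or the ratio between the two sides of a jump. Thus our class does not contain all the models of Chernozhukov and Hong (2004). Extensions to those models, to unbounded densities with additional structure, and to multivariate observations remain open.

\section*{Appendix}

The letters $C$ and $c$ denote positive constants that may change from line to line.

\section*{Proof of Theorem \ref{th:one}}

If $J$ is empty, every point is ordinary by Theorem \ref{th:main}(iii). Otherwise $K(\theta)=\{0\}$, and every point is ordinary with $b=0$. Now apply Theorem \ref{th:main}(ii).

\section*{Proof of Theorem \ref{th:main}}

\subsection*{The exceptional set}

If $J$ is empty, then $K(\theta)=\R^d$ is not orthogonal to $\nabla\psi(\theta)$, so the definition imposes no condition.

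In general, let $N(\theta)$ be a continuously differentiable family of linear maps from $\R^d$ to a Hilbert space. Suppose that $\theta_0$ is a density point of the set where $N$ has the same rank as $N(\theta_0)$. We claim that
\begin{equation}\label{eq:rank}
\partial_kN(\theta_0)h\in\operatorname{range}N(\theta_0)\qquad\text{for all }h\in\ker N(\theta_0),\ k\in\R^d .
\end{equation}
Choose $e_1,\dots,e_m$ whose images form a basis of the range. The exterior product $Ne_1\wedge\dots\wedge Ne_m\wedge Nh$ vanishes on a set of density one at $\theta_0$, so its derivative vanishes at $\theta_0$. This derivative is $Ne_1\wedge\dots\wedge Ne_m\wedge(\partial_kN)h$, which proves \eqref{eq:rank}. Almost every point is such a density point. So is every point of the set where the rank is locally constant, and that set is open and dense because the rank is lower semicontinuous.

Take $N(\theta)h=(u(\theta,V,z)^\top h)_{z\in J}$, in the $L^2$ space of the law of $V$ times summable positive weights on $J$. Its kernel is $K(\theta)$. For $h\in K(\theta)$ and $z\in J$ we have
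\begin{equation}\label{eq:du}
\partial_ku^\top h=\partial_k\partial_hG/\partial_zG\quad\text{a.s.}
\end{equation}
Hence a point at which \eqref{eq:rank} holds both for $N$ and for $h\mapsto(Nh,\partial_h\psi)$ is ordinary. This proves (iii).

\subsection*{Notation and local coordinates}

By compactness, it suffices to prove (i) and (ii) along sequences $\theta_n\to\theta_0$. Translate $\theta_0$ to the origin, put $K=K(0)$, and let $h^\perp$ be the component of $h$ orthogonal to $K$.

If the origin is ordinary, choose $b=b(h,k)$ on pairs of basis vectors of $K$, and extend it to a symmetric bilinear map on $\R^d$. Make the local change of parameter $\theta=t-b(t,t)/2$. This preserves C1, C3, the space $K$, and the continuity and positivity of the prior. By \eqref{eq:du}, after discarding a null set of covariate values, we then have for $h,k\in K$
\begin{equation}\label{eq:flat}
u(0,v,z)^\top h=\partial_ku(0,v,z)^\top h=0\quad(z\in J),\qquad
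\partial_h\partial_k\psi(0)=0\ \text{ if }\nabla\psi(0)\perp K .
\end{equation}
Only Lemma \ref{lem:pivot} uses \eqref{eq:flat}.

From now on we suppress the covariates. Maps of $\R$ may depend on $v$, and they act on the $i$th coordinate of a vector with $v=V_i$. Sets of vectors may depend on the covariates, and integrals over the noise are also averaged over them. Put $\|w\|=\sup_{v,z}|w|+\sup_{v,z}|\partial_zw|$. For an increasing diffeomorphism $T$ of $\R$, put $T^*g=(g\circ T)T'$, so that $(S\circ T)^*=T^*S^*$. Write $g_n(\bz)=\prod_ig(z_i)$ and $T^*g_n(\bz)=\prod_iT^*g(z_i)$, and similarly for other functions in place of $g$.

Let $G_\theta=G(\theta,\cdot)$ and $\gamma_{\theta,h}=G_{\theta+h}^{-1}\circ G_\theta$. The residual vector at $\eta$ is $\bZ(\eta)=G_\eta^{-1}(X_1,\dots,X_n)$. If the data are $G_\theta\bz$, then $\bZ(\theta+h)=\gamma_{\theta,h}\bz$, and the likelihood satisfies
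\begin{equation}\label{eq:lik}
p_{\theta+h}(G_\theta\bz)\propto\gamma_{\theta,h}^*g_n(\bz)\quad\text{as a function of }h .
\end{equation}

Let $\B$ be the open ball of radius $r$ around $0$. The radius is small and is fixed in Lemma \ref{lem:loc}. The map $\gamma_{\theta,h}$ is the time-one flow of $\dot y=-u(\theta+th,y)^\top h$. By C1, $\gamma_{\theta,h}(z)-z$ therefore has bounded derivatives up to order four in $(\theta,h,z)$ for small $\theta$ and $h$. Define
\[
T_{\theta,\theta',h}=\gamma_{\theta',h}\circ\gamma_{\theta,h}^{-1}=\gamma_{\theta',h}\circ\gamma_{\theta+h,-h},\qquad k=\theta'-\theta .
\]
This map is the identity when $h=0$ or $k=0$, and its mixed derivative in $(k,h)$ at the origin is $-\partial_ku(0,\cdot)^\top h$. For $\theta,\theta'\in\B$ and $|h|\le2r$, Taylor's formula gives
\begin{align}
\|\gamma_{\theta,h}-\id+u(0,\cdot)^\top h\|&\le C|h|(|\theta|+|h|),\label{eq:gam}\\
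\|T_{\theta,\theta',h}-\id+\partial_ku(0,\cdot)^\top h\|&\le C|k||h|(|\theta|+|k|+|h|).\label{eq:T}
\end{align}
In particular, $\|T_{\theta,\theta',h}-\id\|\le C|k||h|$.

Let $\nu=|dg|$ be the variation measure of $g$. For $0<a\le1/2$ put $g^a(z)=(1-a)\inf_{|y-z|\le a}g(y)$. Since $\int\nu[z-a,z+a]\,dz=2a\nu(\R)$, we have
\begin{equation}\label{eq:sand}
\int g^a\ge1-Ca,\qquad\text{and}\qquad T^*g^{2a}\le g^a\le T^*g\quad\text{if }\|T-\id\|\le a\le\tfrac14 .
\end{equation}
Finally, let $\Pi^0$ be the posterior under the uniform prior on $\B$. It is well defined when the true value is in $\B$, since $g$ is bounded and is almost surely continuous and positive at each $Z_i$.

\subsection*{Residuals at a posterior draw}

\begin{lemma}\label{lem:res}
There is a constant $C$ such that the following holds for all large $n$, all $|\theta|\le r/2$ and all $0<\delta\le1$. There is an event $\Omega$ with $P_\theta(\Omega^c)\le C\delta$ such that, for every $A\ge1$ and every measurable set $\mathcal A$,
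\[
\E_\theta\left[1_\Omega\,\Pi^0\{\sqrt n|\eta-\theta|\le A,\ \bZ(\eta)\in\mathcal A\}\right]\le C(A^2/\delta)^d\,P(\bZ\in\mathcal A).
\]
\end{lemma}

\begin{proof}
Put $a=\delta/n$ and $\Omega=\{g_n(\bZ(\theta))\le2g_n^{2a}(\bZ(\theta))\}$. The variable $1-g_n^{2a}(\bZ)/g_n(\bZ)$ is non-negative, and its mean is at most $C\delta$ by \eqref{eq:sand}. Markov's inequality gives the bound on $P_\theta(\Omega^c)$.

Partition $\{\eta\in\B:\sqrt n|\eta-\theta|\le A\}$ into at most $C(A^2/\delta)^d$ cells of diameter at most $c\delta/(A\sqrt n)$. Fix a cell $S$ and a point $\eta_0\in S$. If $c$ is small enough, then $\|T_{\eta_0,\eta,\theta-s}-\id\|\le a$ for all $\eta,s\in S$. Put $\lambda(s,\bz)=\gamma_{\eta_0,\theta-s}^*g_n^a(\bz)$. By \eqref{eq:sand},
\begin{equation}\label{eq:lam}
\gamma_{\eta,\theta-s}^*g_n^{2a}(\bz)\le\lambda(s,\bz)\le\gamma_{\eta,\theta-s}^*g_n(\bz)\qquad(\eta,s\in S).
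\end{equation}

Let $\bar p=\int_\B p_t\,dt$. For large $n$, the points $t=\eta+\theta-s$, with $\eta,s\in S$, lie in $\B$. Restrict the integral defining $\bar p$ to these points. If $\bx=G_\eta\bz$ belongs to $\Omega$, then \eqref{eq:lik} and \eqref{eq:lam} give
\[
\frac{p_\theta(\bx)}{\bar p(\bx)}\le\frac{\gamma_{\eta,\theta-\eta}^*g_n(\bz)}{\int_S\gamma_{\eta,\theta-s}^*g_n(\bz)\,ds}\le\frac{2\lambda(\eta,\bz)}{\int_S\lambda(s,\bz)\,ds}.
\]
For fixed $\bz$, the right side integrates to $2$ over $\eta\in S$. If its denominator vanishes, then $1_\Omega p_\theta$ vanishes at $G_\eta\bz$ for almost every $\eta\in S$, and there is no contribution. Fubini's theorem and the substitution $\bx=G_\eta\bz$ now yield
\begin{align*}
\E_\theta\left[1_\Omega\Pi^0\{\eta\in S,\ \bZ(\eta)\in\mathcal A\}\right]
&=\int_S\int1_\Omega(\bx)\,1_{\mathcal A}(G_\eta^{-1}\bx)\frac{p_\theta(\bx)}{\bar p(\bx)}\,p_\eta(\bx)\,d\bx\,d\eta\\
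&=\int_{\mathcal A}g_n(\bz)\int_S\Big(1_\Omega\frac{p_\theta}{\bar p}\Big)(G_\eta\bz)\,d\eta\,d\bz\ \le\ 2P(\bZ\in\mathcal A).
\end{align*}
Summing over the cells completes the proof.
\end{proof}

\subsection*{Localisation}

\begin{lemma}\label{lem:loc}
For sufficiently small $r$, the following holds along every sequence of true values $\theta_n\to0$. Draw $\eta_n$ from $\Pi^0$ and put $t_n=\sqrt n(\eta_n-\theta_n)$. Under the joint law of the data and the draw:
\begin{itemize}
\item[(a)] $t_n$ is bounded in probability;
\item[(b)] $P(\bZ\in\mathcal A_n)\to0$ implies $P(\bZ(\eta_n)\in\mathcal A_n)\to0$;
\item[(c)] $t_n^\perp\to0$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi$ be a bounded $\R^d$-valued function with two bounded derivatives in $z$. Put
\[
S_\phi(\bz)=n^{-1/2}\sum_i\{\phi(z_i)-\E\phi(Z)\},\qquad Q_\phi=\E[\phi'(Z)u(0,Z)^\top].
\]
By \eqref{eq:gam} and the law of large numbers,
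\begin{equation}\label{eq:S}
S_\phi(\bZ)-S_\phi(\bZ(\eta_n))=\{Q_\phi+o_P(1)+O(|\theta_n|+|\eta_n|)\}\,t_n ,
\end{equation}
where the constant in the last term is non-random and does not grow as $r$ decreases. Fix a smooth function $\omega$ supported in $[-1,1]$, with $0\le\omega\le1$ and $\omega(0)=1$.

(a) By C3, the matrix $\E[u(0,Z)u(0,Z)^\top]$ is positive definite. Hence so is $Q_\phi$ for $\phi(z)=\int_0^z\omega(y/R)u(0,y)\,dy$ and large $R$. Fix $r$ so small that, with probability tending to one, the right side of \eqref{eq:S} has norm at least $c|t_n|$. On this event, $|S_\phi(\bZ)|\le cA/2$ and $2^jA<|t_n|\le2^{j+1}A$ together imply $|S_\phi(\bZ(\eta_n))|\ge c2^{j-1}A$. Chebyshev's inequality, Lemma \ref{lem:res} and Hoeffding's inequality give
\[
\limsup_nP(|t_n|>A)\le C\delta+\frac C{A^2}+C\sum_{j\ge0}(4^jA^2/\delta)^de^{-c4^jA^2}.
\]
Let $A\to\infty$ and then $\delta\to0$.

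(b) This follows from (a) and Lemma \ref{lem:res}.

(c) We may suppose that $J$ is not empty. Choose finitely many jumps $y_j$ such that the matrix $Q=\sum_j\E[u(0,y_j)u(0,y_j)^\top]$ has kernel $K$. Put
\[
\phi_\tau(z)=-\sum_j\frac{u(0,y_j)}{g(y_j+)-g(y_j-)}\ \omega\Big(\frac{z-y_j}\tau\Big).
\]
The integrals of $\omega'$ over the negative and positive half-lines are $1$ and $-1$. Hence $Q_{\phi_\tau}\to Q$ as $\tau\downarrow0$, whereas $\E|S_{\phi_\tau}(\bZ)|^2\le C\tau$. Fix $\varepsilon$, $A$ and $\delta$. If $A|Q-Q_{\phi_\tau}|\le\varepsilon$, then \eqref{eq:S}, Chebyshev's inequality and Lemma \ref{lem:res} give
\[
\limsup_nP(|Qt_n|>4\varepsilon,\ |t_n|\le A)\le C\delta+C(A^2/\delta)^d\,\tau/\varepsilon^2 .
\]
Let $\tau\to0$, then $\delta\to0$, and use (a).
\end{proof}

\begin{lemma}\label{lem:glob}
Along every sequence $\theta_n\to0$, the total variation distance between $\Pi$ and $\Pi^0$ tends to zero in probability.
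\end{lemma}

\begin{proof}
The prior density is bounded on $\B$, and is continuous and positive at $0$. By Lemma \ref{lem:loc}(a), it is therefore enough to show that $\Pi(\B)\to1$. We use the testing argument of Schwartz (1965).

By \eqref{eq:gam} and \eqref{eq:sand}, the law of one observation is a Lipschitz function of the parameter near $0$, in total variation. We may thus suppose that the first $n_0$ observations are generated at $0$, and condition on them. They produce a proper prior $\Pi_*$ whose density is continuous and positive at $0$. Let $L(\eta)$ be the likelihood ratio of $\eta$ against $\theta_n$ for the other observations. We have $\E|L(\eta)-1|\le Cn|\eta-\theta_n|$. Integrating over $|\eta-\theta_n|\le n^{-2}$ shows that $\int L\,d\Pi_*\ge cn^{-2d}$ with probability tending to one.

By C4, the cdfs at parameters outside $\B$ are at distance at least some $2\rho>0$ from the cdf at $0$. Let $E_n$ be the event that the empirical cdf of the remaining observations is within $\rho$ of the cdf at $0$. An empirical cdf deviates from the true cdf by a fixed amount with exponentially small probability, uniformly over distributions (Kiefer, 1961). Hence $P_{\theta_n}(E_n)\to1$, and
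\[
\E\Big[1_{E_n}\int_{\B^c}L\,d\Pi_*\Big]\le\sup_{\eta\notin\B}P_\eta(E_n)\le Ce^{-cn}.\qedhere
\]
\end{proof}

Lemmas \ref{lem:loc}(a) and \ref{lem:glob} prove part (i) of the theorem.

\subsection*{Displacements that the likelihood cannot detect}

\begin{lemma}\label{lem:flat}
Let $\mathcal L$ be a finite-dimensional space of functions $w$ that satisfy $\|w\|<\infty$ and vanish on $J$. Let $\mathcal T_n$ be families of maps such that
\[
\|n(T-\id)\|\le A,\qquad\dist(n(T-\id),\mathcal L)\le\rho_n\qquad(T\in\mathcal T_n),
\]
where $\rho_n\to0$. For each $\varepsilon>0$ there are measurable sets $\mathcal G_n$, with $P(\bZ\in\mathcal G_n)\to1$, on which $g_n>0$ and $|\log(T^*g_n/g_n)|\le\varepsilon$ for all $T\in\mathcal T_n$.
\end{lemma}

\begin{proof}
Split $\nu$ into its atomless part $\nu_c$ and its atomic part $\nu_J$, and let $n\ge2A$. If a jump $y$ lies between $z$ and $Tz$, then
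\[
|z-y|\le|Tz-z|\le\rho_n/n+|z-y|/2,
\]
so $|z-y|\le2\rho_n/n$. Consequently $|T^*g-g|\le M_n:=2m_n+2j_n+Ag/n$, where
\[
m_n(z)=\nu_c[z-A/n,z+A/n],\qquad j_n(z)=\nu_J[z-2\rho_n/n,z+2\rho_n/n].
\]
We have $n\int M_n\le C$ and $n\int j_n\to0$. We claim that
\begin{equation}\label{eq:ui}
n\int_{\{M_n>\tau g\}}M_n\to0\qquad\text{for every }\tau>0 .
\end{equation}
For large $n$, the largest of the three terms of $M_n$ on this set is not $Ag/n$. So the integrand is at most $6j_n+6m_n1\{m_n>\tau g/6\}$. By Fubini's theorem,
\[
n\int m_n1\{m_n>\tau g/6\}=\int n\,\mathrm{Leb}\{z:|z-y|\le A/n,\ m_n(z)>\tau g(z)/6\}\,\nu_c(dy).
\]
The last integrand is at most $2A$. Since $\sup m_n\to0$, it is eventually zero if $g$ is continuous and positive at $y$. This is the case for $\nu_c$-almost every $y$. Indeed, the coarea formula states that $\nu=\int|d1_{\{g>s\}}|\,ds$ (Ambrosio et al., 2000, Theorem 3.40), and for $s\ne0$ the indicator is constant near any continuity point at which $g=0$. Dominated convergence proves \eqref{eq:ui}.

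Choose $\tau_n\to0$ so slowly that $n\tau_n^{-1}\int_{\{M_n>\tau_ng\}}M_n\to0$. Put $D_n=\{g>0,\ M_n\le\tau_ng\}$ and $Y_T=1_{D_n}(T^*g/g-1)$. Then $nP(Z\notin D_n)\to0$ and $|Y_T|\le\tau_n$. Since $\int(T^*g-g)=0$,
\[
n|\E Y_T|\le n\int_{D_n^c}M_n\to0,\qquad n\,\E\big[1_{D_n}(M_n/g)^2\big]\le C\tau_n\to0 .
\]
Thus $\sum_iY_{T}(Z_i)\to0$ in probability along any sequence of maps $T\in\mathcal T_n$, and $\sup_T\sum_iY_T(Z_i)^2\to0$ in probability.

Fix $\delta>0$. For large $n$, we can split $\mathcal T_n$ into a bounded number of parts of diameter at most $\delta/n$. If $T$ and $\tilde T$ lie in the same part, then
\[
|T^*g-\tilde T^*g|(z)\le B(z):=2\nu[\tilde Tz-\delta/n,\tilde Tz+\delta/n]+\delta g(\tilde Tz)/n,\qquad n\int B\le C\delta .
\]
Therefore $|Y_T-Y_{\tilde T}|\le\min(B/g,2\tau_n)$. The sum of this bound over the sample has mean at most $C\delta$ and variance at most $2C\delta\tau_n$. Taking one $\tilde T$ in each part gives
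\[
\sup_{T\in\mathcal T_n}\Big|\sum_iY_T(Z_i)\Big|\le C\delta+o_P(1),
\]
with a measurable right side. The result follows because $\delta$ is arbitrary and $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$.
\end{proof}

\subsection*{The posterior rank is a local pivot}

Suppose now that the origin is ordinary. Let $U_n(\theta)=\Pi^0\{\psi(\eta)\le\psi(\theta)\}$, computed from the data $G_\theta\bZ$. We use the same noise and covariates for all $\theta$.

\begin{lemma}\label{lem:pivot}
Let $\theta_n\to0$ and $\tilde\theta_n=\theta_n+k_n$, where $\sqrt nk_n$ is bounded and $\sqrt nk_n^\perp\to0$. Then $U_n(\theta_n)-U_n(\tilde\theta_n)\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\xi$ and $\tilde\xi$ be the two posteriors, each centred at its own true value. By \eqref{eq:lik}, their densities near $0$ are proportional to $\ell(h)=\gamma_{\theta_n,h}^*g_n(\bZ)$ and $\tilde\ell(h)=\gamma_{\tilde\theta_n,h}^*g_n(\bZ)$. Fix $0<\varepsilon<1$. By Lemma \ref{lem:loc}, there are $A$ and positive $\rho_n\to0$ such that
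\begin{equation}\label{eq:R}
R_n=\{h:\ \sqrt n|h|\le A,\ \sqrt n|h^\perp|\le\rho_n\}
\end{equation}
satisfies $\E\xi(R_n^c)\le\varepsilon$ and $\E\tilde\xi(R_n^c)\le\varepsilon$ for large $n$.

Put $\psi_n(h)=\psi(\theta_n+h)-\psi(\theta_n)$, and define $\tilde\psi_n$ likewise. Uniformly on $R_n$,
\[
\tilde\psi_n(h)-\psi_n(h)=\partial_{k_n}\partial_h\psi(0)+o(1/n).
\]
Hence $|\tilde\psi_n-\psi_n|\le\beta_n/n$ on $R_n$ for a bounded positive sequence $\beta_n$. If $\nabla\psi(0)\perp K$, then \eqref{eq:flat} allows us to take $\beta_n\to0$. Choose a vector $e$ with $\partial_e\psi(0)=1$, taking $e\in K$ unless $\nabla\psi(0)\perp K$. Put $s_n=5\beta_n/n$ and $N=\lceil1/\varepsilon\rceil$.

Let $\mathcal L$ be spanned by $u(0,\cdot)^\top h$ and $\partial_ku(0,\cdot)^\top h$ for $h,k\in K$. By \eqref{eq:flat}, \eqref{eq:gam} and \eqref{eq:T}, Lemma \ref{lem:flat} applies to the maps
\[
T_{\theta_n,\tilde\theta_n,h},\qquad T_{\tilde\theta_n,\theta_n,h},\qquad\gamma_{\theta_n+h,\,js_ne}\qquad(h\in R_n,\ 1\le j\le N).
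\]
Let $\mathcal G_n$ be the resulting sets. Put $H=\{h\in R_n:\gamma_{\theta_n,h}\bZ\in\mathcal G_n\}$, and define $\tilde H$ likewise. By Lemma \ref{lem:loc}(b), both $\E\xi(H^c)$ and $\E\tilde\xi(\tilde H^c)$ are at most $\varepsilon+o(1)$.

On $H\cup\tilde H$ we have $|\log(\tilde\ell/\ell)|\le\varepsilon$. Conditioning both posteriors on this set gives
\begin{equation}\label{eq:tv}
\sup_E|\xi(E)-\tilde\xi(E)|\le2\varepsilon+\xi(H^c)+\tilde\xi(\tilde H^c).
\end{equation}
Within $H$, the sets $\{\psi_n\le0\}$ and $\{\tilde\psi_n\le0\}$ can differ only on $S=\{h\in H:|\psi_n(h)|\le\beta_n/n\}$. Since $\partial_e\psi\ge1/2$ near $0$, the translates $S+js_ne$, $1\le j\le N$, are disjoint. Moreover, $\ell(h+js_ne)\ge e^{-\varepsilon}\ell(h)\ge\ell(h)/3$ for $h\in H$. Thus $\xi(S)\le3/N\le3\varepsilon$. Together with \eqref{eq:tv}, this gives $\limsup_n\E|U_n(\theta_n)-U_n(\tilde\theta_n)|\le8\varepsilon$.
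\end{proof}

\subsection*{Identification of the law of the pivot}

Fix $\theta_n\to0$, $0<\varepsilon<1$, and a function $\zeta$ on $[0,1]$ with Lipschitz constant one. Lemma \ref{lem:loc} holds along every sequence tending to $0$, so it holds uniformly over $|\theta-\theta_n|\le n^{-1/4}$. We can therefore choose $R_n$ as in \eqref{eq:R} such that $\E_\theta\Pi^0(\eta-\theta\notin R_n)\le\varepsilon$ for all these $\theta$ and all large $n$.

Draw $\vartheta$ uniformly from $\Lambda_n=\theta_n+\varepsilon^{-1}R_n$, and generate the data at $\vartheta$. The conditional law of $\vartheta$ given the data is $\Pi^0(\cdot\mid\Lambda_n)$. Under this law $\psi$ has no atoms, because $\nabla\psi\ne0$. Hence
\[
\hat U=\Pi^0\{\psi(\eta)\le\psi(\vartheta)\mid\Lambda_n\}
\]
is exactly uniform on $[0,1]$. Since $R_n$ is convex, $\vartheta+R_n\subset\Lambda_n$ with probability at least $(1-\varepsilon)^d$. It follows that
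\[
\E|\hat U-U_n(\vartheta)|\le\E\,\Pi^0(\Lambda_n^c)\le(d+1)\varepsilon .
\]
On the other hand, Lemma \ref{lem:pivot} gives $\sup_{\theta\in\Lambda_n}\E|U_n(\theta)-U_n(\theta_n)|\to0$. Therefore
\[
\limsup_n\Big|\E\zeta(U_n(\theta_n))-\int_0^1\zeta\Big|\le(d+1)\varepsilon .
\]
So $U_n(\theta_n)$ is asymptotically uniform. By Lemma \ref{lem:glob}, the same is true of $U=\Pi\{\psi(\eta)\le\psi(\theta_n)\}$. Finally,
\[
\{U<\alpha\}\subset\{\psi(\theta_n)\le q_{n,\alpha}\}\subset\{U\le\alpha\},
\]
and convergence of cdfs to a continuous limit is uniform. This proves (ii).

\section*{Proof of Theorem \ref{th:sharp}}

\subsection*{Construction of the density}

Put $\kappa_w(z)=\kappa(z/w)/w$. For $2w<p\le1$ and $N=\lceil1/p\rceil$, define the comb
\[
\kappa_{w,p}=N^{-1}\sum_{i=1}^N\kappa_w(\cdot-ip).
\]
It is supported in $[0,3]$, has height at most $Cp/w$, and has variation at most $C/w$. Write $\mathcal H(f,t)=\int(\sqrt{f(z-t)}-\sqrt{f(z)})^2dz$. Then
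\begin{equation}\label{eq:hel}
\mathcal H(\kappa_w,t)\le Ct^2/w^2,\qquad\mathcal H(\kappa_{w,p},t)\le C\dist(t,p\mathbb Z)^2/w^2+C|t| .
\end{equation}
For the second bound, first shift by the multiple of $p$ nearest to $t$. This leaves a proportion at most $2|t|$ of the teeth unmatched.

Let $k_1,k_2,\dots$ be a sequence of integers greater than one, in which each such integer occurs infinitely often. At stage $l$ we choose a sample size $n=n_l$ and put
\[
k=k_l,\qquad q=k^{10},\qquad\Delta=\sqrt{a_l/n},\qquad p=q^2\Delta^2,
\]
with $a_l$ specified below. We add to $g$ the three components
\[
\kappa_{kq\Delta},\qquad\kappa_{\Delta^2,\Delta},\qquad\kappa_{q\Delta^2,p},
\]
each with weight $k/n$, translated by $20l$, $20l+10$ and $-10l$ respectively. The mass left after all stages is assigned to the base component $\kappa(\cdot-10)$. Under \eqref{eq:G}, components on the positive axis are shifted by $\theta$, and those on the negative axis by $\theta^2$. They are so far apart that each observation reveals its component.

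The squared Hellinger distance between the laws at $\theta$ and $\eta$ is a sum over components. The base and the stages before $l$ have smooth compactly supported square roots. They therefore contribute at most $I_l(\eta-\theta)^2$, where $I_l$ is known before stage $l$. Set $a_l=1/\{kq^2(1+I_l)\}$.

As $n\to\infty$ with $a_l$ fixed, the heights of the three weighted components tend to zero, while their variations stay below $Ck/a_l$. Since $\Phi(x)=o(x)$, their $\Phi$-variations tend to zero. With the convention $k_0=2$ and $n_0=1$, we can thus take $n_l>n_{l-1}$ so large that these heights and $\Phi$-variations are at most $2^{-l}$, and
\begin{equation}\label{eq:stage}
k^2q^2\Delta\le1/l,\qquad3k_l/n_l\le2^{-l}/(k_mn_m)\quad(0\le m<l).
\end{equation}

The resulting density is bounded and continuous and has finite variance. Because $\Phi$ is non-decreasing, $\Phi$-variation is subadditive over non-negative functions with disjoint supports. So $g$ has finite $\Phi$-variation. Condition C1 is immediate. The base has mass at least $1/2$, which gives the identifiability in C4. It also shows that $W(\theta)=P(Z>0)+4\theta^2P(Z<0)$ lies in $[1/2,4]$. Thus C3 and C4 hold, and the prior density lies between two positive constants.

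\subsection*{The parameter values at which coverage fails}

Put
\[
E_l=\{\theta\in(0,1):\ \dist(2\theta\Delta+2q\Delta^2,\,p\mathbb Z)\le\Delta^2/q^2\}.
\]
This is the restriction to $(0,1)$ of a periodic set with density $2/q^4$ and period $q^2\Delta/2\to0$. Along the stages with a fixed $k_l=k$, we therefore have $\mathrm{Leb}(E\cap E_l)\to2q^{-4}\mathrm{Leb}(E)$ for every measurable $E\subset(0,1)$. Apply this to the set of points that avoid all these $E_l$ from some stage on: that set must be null. Hence almost every $\theta$ belongs, for each $k$, to infinitely many $E_l$ with $k_l=k$.

Let $\theta\in E_l$, with $l$ so large that $\theta+2q\Delta<1$. We show that, at sample size $n_l$,
\begin{equation}\label{eq:fail}
P_\theta\{\Pi(\eta\le\theta)>Ck^{-1/2}\}\le Ck^{-1/2},
\end{equation}
with $C$ independent of $l$ and $\theta$. For almost every $\theta$, this makes $\Pi(\eta\le\theta)$ tend to zero in probability along a subsequence, which proves the theorem.

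For an integer $j$ we have the identity
\[
(\theta+j\Delta)^2-\theta^2=j(2\theta\Delta+2q\Delta^2)+(j-q)^2\Delta^2-p .
\]
So if $\eta=\theta+j\Delta+s\in(0,1)$, with $|j|\le3kq$ and $|s|\le2\Delta^2$, then
\begin{equation}\label{eq:phase}
\dist\big(\eta^2-\theta^2-(j-q)^2\Delta^2,\ p\mathbb Z\big)\le7\Delta^2 .
\end{equation}
Let $L(\eta)$ be the likelihood ratio of $\eta$ against $\theta$.

\emph{Mass to the left of $\theta$.} With probability at least $1-3e^{-k}$, each of the three components of stage $l$ contains an observation. On this event, $L(\eta)>0$ requires
\[
|\eta-\theta|\le2kq\Delta,\qquad\dist(\eta-\theta,\Delta\mathbb Z)\le2\Delta^2,\qquad\dist(\eta^2-\theta^2,p\mathbb Z)\le2q\Delta^2 .
\]
If also $\eta\le\theta$, then $\eta=\theta+j\Delta+s$ with $-3kq\le j\le0$ and $|s|\le2\Delta^2$. By \eqref{eq:phase}, the integer $m=q-j\in[q,4kq]$ satisfies $\dist(m^2,q^2\mathbb Z)\le3q$. Consecutive squares in this range differ by more than $2q$, so each multiple of $q^2$ accounts for at most four values of $m$. Only $Ck^2$ multiples are involved. The admissible $\eta\le\theta$ thus lie in a non-random set of length at most $Ck^2\Delta^2$. Since $\E L(\eta)\le1$, Markov's inequality gives
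\[
\int_0^\theta L\le k^{5/2}\Delta^2\quad\text{with probability at least }1-Ck^{-1/2}.
\]

\emph{Mass to the right of $\theta$.} Consider the points $\eta=\theta+j\Delta+s$ with $|j-q|\le k^4$ and $|s|\le\Delta^2/k$. They form a subset of $(\theta,\theta+2q\Delta)$ of length at least $2k^3\Delta^2$. At each such point, we bound $n$ times the squared Hellinger distance from $\theta$. The base and the earlier stages contribute at most $4nI_lq^2\Delta^2\le4/k$. The later stages contribute at most $2/k$, by \eqref{eq:stage}. By \eqref{eq:hel}, \eqref{eq:stage} and \eqref{eq:phase}, stage $l$ contributes at most
\[
Ck\{k^{-2}+(k^8+7)^2/q^2+q\Delta\}\le C/k .
\]
The squared Hellinger distance is subadditive over independent observations, so $\E|L(\eta)-1|\le Ck^{-1/2}$. Markov's inequality gives
\[
\int_\theta^1L\ge k^3\Delta^2\quad\text{with probability at least }1-Ck^{-1/2}.
\]
The two bounds prove \eqref{eq:fail}.

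\section*{Proof of Theorem \ref{th:sas}}

Take $Z=\arsinh(\arsinh e)$. Then $G=\mu+\sigma\sinh y$ with $y=a+b\sinh z$, and
\[
u=\frac1{b\cosh z}\left(\frac{\nabla\mu}{\sigma\cosh y}+\frac{\nabla\sigma}\sigma\tanh y+\nabla a\right)+\frac{\nabla b}b\tanh z .
\]
Every derivative of $1/\cosh y$ or $\tanh y$ in $(\theta,z)$ is bounded by $Ce^{-|y|}$ times a power of $\cosh z$. This gives C1.

Next, $g(z)=f_0(x)w(x)$, where $x=\sinh(\sinh z)$ and $w(x)=\{(1+x^2)(1+\arsinh^2x)\}^{1/2}$. We have $w\le1+x^2$ and $|w'|\le C(1+|x|)$. So the variation of $g$ is at most $\int w\,|df_0|+\int|w'|f_0<\infty$, which is C2.

Finally, let $f_0$ be bounded and unimodal with mode $m$. Then $\int|df_0|\le2\sup f_0$, and integration by parts gives $\int(x-m)^2|df_0|=2\E|e-m|$.

\section*{Proof of Theorem \ref{th:exc}}

On a small interval around $0$ we have $\partial_zG\ge1/2$. Conditions C1, C3 and C4 then follow as in the proof of Theorem \ref{th:sharp}, and C2 is clear.

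Let the true value be $0$, and put $t=\sqrt n\eta$. The positive observations come from a regular location model. By the Bernstein--von Mises theorem (van der Vaart, 1998, Theorem 10.1), the posterior of $t$ based on them alone is asymptotically $N(Y,s^2)$ in total variation, where $s>0$ is constant and $Y$ is asymptotically $N(0,s^2)$. The negative observations only impose the constraint $t^2\le n(\min_iX_i+3)$. This bound converges in law to an exponential variable $R^2$. Given the signs, the two groups are independent, so $R$ and $Y$ are independent in the limit.

Thus $\Pi(\eta\le0)$ converges in law to $U_R$, the probability of $[-R,0]$ under $N(Y,s^2)$ conditioned on $[-R,R]$. The untruncated version $U_\infty$ is uniform. The odds $(1-U_R)/U_R$ are the average of $e^{2tY/s^2}$ over $0<t<R$, with weight $e^{-(t+Y)^2/(2s^2)}$. For $Y\ne0$, they move strictly away from $1$ as $R$ increases. Hence $|U_R-\frac12|<|U_\infty-\frac12|$ almost surely, and $U_R$ is not uniform.

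\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ambrosio, L., Fusco, N. and Pallara, D. (2000). \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press.

Bickel, P.~J. and Ghosh, J.~K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. \emph{Ann. Statist.} 18, 1070--1090.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica} 72, 1445--1480.

Fraser, D.~A.~S., Reid, N., Marras, E. and Yi, G.~Y. (2010). Default priors for Bayesian and frequentist inference. \emph{J. R. Stat. Soc. B} 72, 631--654.

Ghosal, S., Ghosh, J.~K. and Samanta, T. (1995). On convergence of posterior distributions. \emph{Ann. Statist.} 23, 2145--2152.

Hirano, K. and Porter, J.~R. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. \emph{Econometrica} 71, 1307--1338.

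Hora, R.~B. and Buehler, R.~J. (1966). Fiducial theory and invariant estimation. \emph{Ann. Math. Statist.} 37, 643--656.

Ibragimov, I.~A. and Has'minskii, R.~Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Johnson, V.~E. (2007). Bayesian model assessment using pivotal quantities. \emph{Bayesian Anal.} 2, 719--734.

Jones, M.~C. and Pewsey, A. (2009). Sinh-arcsinh distributions. \emph{Biometrika} 96, 761--780.

Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11, 649--660.

Kleijn, B.~J.~K. (2021). Frequentist validity of Bayesian limits. \emph{Ann. Statist.} 49, 182--202.

Li, W. and Rubio, F.~J. (2022). On a prior based on the Wasserstein information matrix. arXiv:2202.03217.

Li, W. and Zhao, J. (2023). Wasserstein information matrix. \emph{Inf. Geom.} 6, 203--255.

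Pitman, E.~J.~G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30, 391--421.

Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.

Shimizu, Y. and Otsu, T. (2024). Optimal testing in a class of nonregular models. arXiv:2403.16413.

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup
\end{document}
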